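# On Counting the Failures of Threshold Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

*Threshold decoding* reads a sparse set from a sum of codewords using one inner product per codeword. The main theorem of "On Bitrates of Very Sparse Superposition Codes" says that, for random sign codewords, $8k\ln(N/p)$ dimensions suffice to recover a fixed $k$-element subset of $\{1,\ldots,N\}$ with probability at least $1-p$. The usual proof bounds a moment generating function. This note proves the full theorem by counting dictionaries instead. Flipping one matrix entry at a time gives an inequality between neighboring tails of the crosstalk, and this inequality telescopes to the required bound. The proof is self-contained, takes no expectations, and has no parameter to optimize.

## 1. Introduction

A vector can store many more features than it has coordinates, provided that few are active at once. One way to do this is to give each feature a **codeword** and add up the codewords of the active features. The sum is called a **superposition code**. Sparse autoencoders try to read such codes from the activations of a language model by applying a linear map and a threshold. (See for example (Cunningham et al., 2023) and (Gao et al., 2024).)

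How many dimensions does such a simple decoder need? For $k$ active features out of $N$ and random codewords, on the order of $k\ln N$ are enough. (See (Rauhut et al., 2008) and (Fletcher et al., 2009) for results of this kind in compressive sensing.) Proposition 3 of (Anonymous, n.d.), the main theorem of that paper, gives the explicit condition $d\ge 8k\ln(N/p)$ for sign codewords and failure probability $p$. More recently, (Vompa, 2026) gave a similar guarantee for spherical codewords.

The last two works combine a union bound with the tail inequality of (Chernoff, 1952; Hoeffding, 1963). That inequality contains all of the difficulty, so a simpler proof has to replace it rather than quote it.

## 2. Contributions

This note does two things.

1. We prove the theorem of (Anonymous, n.d.), with the same constant and for all parameters, by one double count and an induction. (See Section 3.1. The entire proof is Appendix A.)

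2. We show that the theorem in turn implies a Gaussian tail bound for fair coins with the sharp constant. This explains why elementary arguments that lose a factor in the exponent cannot be substituted. (See Section 3.3.)

Our proof is simpler in the sense that it uses less. It needs no conditioning, generating function, Markov inequality, or choice of tilt, and it handles both kinds of decoding error at once. It is also much shorter than the original, which occupies Appendices C and E of that paper. It does not take fewer lines than the most compressed Chernoff calculation, which we display in Section 3.2 for comparison.

## 3. Decoding Sets by Thresholding

Let $F=[f_1\ \ldots\ f_N]$ be uniformly distributed over the $d\times N$ matrices with entries $\pm1/\sqrt d$. We call $F$ a **Rademacher dictionary**. A set $y\subseteq[N]=\{1,\ldots,N\}$ is identified with its indicator vector, so its code is

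$$x=Fy=\sum_{j\in y}f_j.$$

**Definition 1.** *The **threshold decoding** of $x$ is the set of all $i\in[N]$ with $\langle f_i,x\rangle\ge 1/2$.*

The empty set is always decoded correctly, so we assume that $k=|y|\ge1$. Since $F$ is uniform, the probability of failure is the fraction of dictionaries on which the decoder fails.

**Question 1.** *Can these dictionaries be counted directly, without losing anything in the exponent?*

We proceed in three steps.

- Section 3.1 states the theorem and explains the count.
- Section 3.2 compares the count with earlier arguments.
- Section 3.3 identifies a tail bound that every proof must deliver.

### 3.1. Recovery with Random Codewords

The following is Proposition 3 of (Anonymous, n.d.).

**Proposition 1.** *Let $F\in\mathbb R^{d\times N}$ be a Rademacher dictionary, let $y\subseteq[N]$ be a fixed set of size $k$, and let $p\in(0,1)$. If*

$$d\ge 8k(\ln N+\ln p^{-1}),$$

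*then the threshold decoding of $Fy$ equals $y$ with probability at least $1-p$.*

Informally, the proof runs as follows. Up to scale, the "crosstalk" $\langle f_i,Fy\rangle-y_i$ is a sum $S$ of $n\le kd$ signs. We orient them so that positive signs push the decoder toward an error at $i$. An error then requires $S\ge d/2$.

A dictionary with $S\ge t$ has many positive signs and few negative ones. There are therefore many ways to lower $S$ by flipping one entry, and few ways to undo such a flip. If doing nothing also counts as a move, comparing these numbers gives

$$(n+2+t)\,\mathrm P(S\ge t)\le(n+2-t)\,\mathrm P(S\ge t-2).\tag{1}$$

So the step from $t-2$ to $t$ shrinks the tail by a factor of $e^{-2t/(n+2)}$ or better. These exponents form an arithmetic progression, whose sum is the quadratic exponent we need. Appendix A gives the complete argument.

### 3.2. Comparison with Earlier Proofs

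The simplest earlier proof we know is the original one with its repetitions removed. One conditions on $f_i$ to see that the $n$ signs are independent, writes

$$\mathrm P(S\ge d/2)\le e^{-\lambda d/2}\,\mathrm E\,e^{\lambda S}=e^{-\lambda d/2}(\cosh\lambda)^n\le e^{-\lambda d/2+kd\lambda^2/2},$$

and minimizes at $\lambda=1/(2k)$. The three steps use Markov's inequality, the product rule for expectations, and the estimate $\ln\cosh\lambda\le\lambda^2/2$. Our proof uses none of these. Its one analytic fact is equivalent to $\tanh u\le u$, which must still be integrated to obtain the estimate on $\ln\cosh$.

Other routes to the tail bound are surveyed in (Mulzer, 2018). The four proofs there that reach the sharp exponent each introduce a tuned product weight. They arrive at a relative entropy, which must then be compared with a quadratic. The proofs of (Steinke & Ullman, 2017) and (Kuszmaul, 2025), like Theorem 2.1 of (Hązła & Holenstein, 2015), lose a constant factor in the exponent.

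The ingredients of our argument are old.

- Counting single flips in two ways goes back to (Sperner, 1928). Estimating tails through ratios of binomial coefficients is a textbook method; see (Lovász et al., 2003).

- Inequality (1) is a rearrangement of a classical bound. At $t=2h-n>0$, with $h$ an integer, it is equivalent to $\sum_{j\ge h}\binom nj\le\frac{h}{2h-n}\binom nh$. (See Section VI.3 of (Feller, 1968), and (Zhu et al., 2022) for finer estimates.)

- The closest method is that of (Arratia & Baxendale, 2015), who prove concentration by iterating an inequality between neighboring tails. For fair coins, their upper-tail recursion has ratio $n/(n+t)$. When $t\ll n$, this yields about half of the exponent needed here.

What we have not seen elsewhere is the use of the "do nothing" move to make the count telescope to the full Hoeffding exponent. Without this move, the ratio is $(n+2-t)/(n+t)$. For even $t$, the same calculation then gives the exponent $t^2/(2(n+1))$, just short of $t^2/(2n)$. With it, the exponent is

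$$\frac{t(t+2)}{2(n+2)}\ge\frac{t^2}{2n}\qquad(0<t\le n),$$

and no rounding or parity cases arise.

### 3.3. Can the Tail Bound Be Avoided?

One might hope that some special feature of superposition codes makes Proposition 1 easier than a sharp tail bound for coins. In fact, it implies such a bound. Write $R_m$ for a sum of $m$ independent uniform signs.

**Proposition 2.** *Suppose that Proposition 1 holds with a constant $C>0$ in place of $8$. Then*

$$\mathrm P(R_{kd}\ge d/2)\le e^{-d/(Ck)}$$

*for all positive integers $k$ and $d$. Moreover, $C\ge8$.*

(See Appendix B for the proof. This result is not used in proving Proposition 1.) For $C=8$, the display is exactly Hoeffding's inequality for $kd$ signs at deviation $d/2$. Any proof of the theorem is thus a few lines away from a proof of that inequality.

## 4. Conclusions and Future Work

The guarantee $d\ge8k\ln(N/p)$ for threshold decoding follows from counting the ways to flip one entry of a dictionary. The count relies on all terms of the crosstalk having the same magnitude, as they do when the latent signal is a set. Generating functions remain the more flexible tool for unequal coefficients. It would be interesting to find an equally direct count in that setting.

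## 5. Impact Statement

This note gives a new proof of a known theorem, and we expect its effects to be limited to exposition and teaching.

## References

Anonymous. On bitrates of very sparse superposition codes. Manuscript submitted to ICML, n.d.

Arratia, R. and Baxendale, P. Bounded size bias coupling: a Gamma function bound, and universal Dickman-function behavior. *Probability Theory and Related Fields*, 2015. arXiv:1306.0157.

Chernoff, H. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23, 1952.

Cunningham, H., Ewart, A., Riggs, L., Huben, R., and Sharkey, L. Sparse autoencoders find highly interpretable features in language models. arXiv:2309.08600, 2023.

Feller, W. *An Introduction to Probability Theory and Its Applications*, Volume I, 3rd edition. Wiley, 1968.

Fletcher, A. K., Rangan, S., and Goyal, V. K. Necessary and sufficient conditions for sparsity pattern recovery. *IEEE Transactions on Information Theory*, 55, 2009.

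Gao, L., et al. Scaling and evaluating sparse autoencoders. arXiv:2406.04093, 2024.

Hązła, J. and Holenstein, T. Upper tail estimates with combinatorial proofs. *STACS*, 2015. arXiv:1405.2349.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

Kuszmaul, W. A simple and combinatorial approach to proving Chernoff bounds and their generalizations. arXiv:2501.03488, 2025.

Lovász, L., Pelikán, J., and Vesztergombi, K. *Discrete Mathematics: Elementary and Beyond*. Springer, 2003.

Mulzer, W. Five proofs of Chernoff's bound with applications. arXiv:1801.03365, 2018.

Rauhut, H., Schnass, K., and Vandergheynst, P. Compressed sensing and redundant dictionaries. *IEEE Transactions on Information Theory*, 54, 2008.

Sperner, E. Ein Satz über Untermengen einer endlichen Menge. *Mathematische Zeitschrift*, 27, 1928.

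Steinke, T. and Ullman, J. Subgaussian tail bounds via stability arguments. arXiv:1701.03493, 2017.

Vompa, E. High-probability guarantees for linear accessibility in feature superposition. arXiv:2609.09556, 2026.

Zhu, H., Li, Z., and Hayashi, M. Nearly tight universal bounds for the binomial tail probabilities. arXiv:2211.01688, 2022.

## A. Proof of Proposition 1

Here is the statement again.

**Proposition.** *Let $F\in\mathbb R^{d\times N}$ be a Rademacher dictionary, let $y\subseteq[N]$ be a fixed set of size $k$, and let $p\in(0,1)$. If $d\ge8k\ln(N/p)$, then the threshold decoding of $Fy$ equals $y$ with probability at least $1-p$.*

*Proof.* Fix $i\in[N]$ and consider the $n\le kd$ signs

$$(1-2y_i)\,d\,F_{ri}F_{rj}\in\{-1,1\},\qquad r\in[d],\quad j\in y\setminus\{i\}.$$

Their sum is $S=(1-2y_i)\,d\,(\langle f_i,Fy\rangle-y_i)$, so an error at $i$ forces $S\ge d/2$. Negating the entry $F_{rj}$ flips the sign indexed by $(r,j)$ and no other.

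For real $t$, let $A_t$ be the set of dictionaries with $S\ge t$. From each member of $A_t$, draw an arrow to itself and to each dictionary obtained by flipping one of its positive signs in this way. At least $(n+t)/2+1$ arrows leave each member of $A_t$, and they all end in $A_{t-2}$.

At most $(n-t)/2+1$ arrows enter each member of $A_{t-2}$. Indeed, one that lies in $A_t$ has a loop and at most $(n-t)/2$ negative signs. Any other has no loop and at most $(n-t)/2+1$ negative signs. Hence

$$(n+2+t)\,|A_t|\le(n+2-t)\,|A_{t-2}|.$$

For $t>0$, put $u=t/(n+2)$ to obtain

$$\mathrm P(A_t)\le\frac{1-u}{1+u}\,\mathrm P(A_{t-2})\le e^{-2u}\,\mathrm P(A_{t-2}).\tag{2}$$

(The last step is trivial if $u\ge1$. Otherwise it follows from $\ln\frac{1+u}{1-u}=2(u+u^3/3+\cdots)\ge2u$.)

By induction in steps of $2$,

$$\mathrm P(A_t)\le\exp\left(-\frac{t(t+2)}{2(n+2)}\right)\qquad\text{for all real }t\ge-2.$$

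For $-2\le t\le0$ the right side is at least $1$. For $t>0$, inequality (2) carries the bound from $t-2$ to $t$, because $(t-2)t+4t=t(t+2)$.

Now take $t=d/2$. Since $n+2\le2k(t+2)$, an error at $i$ has probability at most

$$e^{-t/(4k)}=e^{-d/(8k)}\le p/N.$$

Summing over the $N$ indices completes the proof. $\square$

## B. Proof of Proposition 2

Recall that $R_m$ is a sum of $m$ independent uniform signs.

**Proposition.** *If Proposition 1 holds with $C>0$ in place of $8$, then $\mathrm P(R_{kd}\ge d/2)\le e^{-d/(Ck)}$ for all positive integers $k$ and $d$. Moreover, $C\ge8$.*

*Proof.* Take $N=k+1$ and $y=[k]$. Given $f_{k+1}$, the $kd$ products $dF_{r,k+1}F_{rj}$ with $j\in y$ are independent uniform signs. So the index $k+1$ is wrongly selected with probability $q(d)=\mathrm P(R_{kd}\ge d/2)$. We claim that

$$q(d)\le(k+1)e^{-d/(Ck)}.$$

If the right side is less than $1$, this is the hypothesis applied with that value of $p$. Otherwise it is trivial.

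Splitting $kmd$ signs into $m$ blocks of size $kd$ shows that

$$q(d)^m\le q(md)\le(k+1)e^{-md/(Ck)}.$$

Taking $m$th roots and letting $m\to\infty$ proves the tail bound.

Finally, fix a positive integer $a$, put $d=4a^2k$, and let $k\to\infty$. Since $d/2=a\sqrt{kd}$, the central limit theorem gives $\mathrm P(Z\ge a)\le e^{-4a^2/C}$ for a standard Gaussian $Z$. But $\ln\mathrm P(Z\ge a)\sim-a^2/2$ as $a\to\infty$, so $C\ge8$. $\square$
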